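\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Proj}{\mathrm{Proj}_{\mathcal{K}}}

\allowdisplaybreaks

\title{\LARGE \bf
The Bias of Gaussian Smoothing After Rounding\\ in Submodular Function Minimisation
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Gaussian zeroth-order methods for submodular minimisation work with a smoothed Lov\'asz extension, and their existing guarantees need a smoothing parameter $\mu$ at most proportional to the accuracy $\epsilon$. We ask what the smoothing costs once its minimiser is rounded to a set. For functions on $n$ elements bounded by one, we determine the worst-case error of the best threshold set up to absolute constants, for all $n$ and $\mu$. The error has order $\min\{1,\mu\sqrt{\log(en\mu)}\}$ for $\mu>1/(n-1)$, and it decays like a Gaussian tail below this value. The largest admissible $\mu$ therefore has order $1/(n\sqrt{\log(1/\epsilon)})$ as $\epsilon\to0$. A rounding rule that makes no function calls lets the zeroth-order method run at this scale. It also gives $O(\sqrt{N\log N})$ regret in $N$ iterations when the cost changes between the two evaluations of the oracle. The same rule shows that the plain subgradient method with a constant step size has error $O(1/N)$ after rounding.
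\end{abstract}

\section{INTRODUCTION}

This paper concerns the relation between the two problems
\begin{equation}\label{eq:problems}
\min_{S\subseteq[n]} f(S)\qquad\text{and}\qquad \min_{x\in[0,1]^n} f^L_\mu(x).
\end{equation}
Here $f$ is a submodular function with $|f|\le M$ and minimum value $f^\ast$, $f^L$ is its Lov\'asz extension, and $f^L_\mu(x)=E[f^L(x+\mu u)]$ for a standard Gaussian vector $u$. The first problem is submodular function minimisation (SFM). For $\mu=0$ the two are equivalent \cite{lovasz}, and this equivalence underlies many offline \cite{bach,lsw,als} and online \cite{hk} algorithms.

For $\mu>0$ the second problem is smooth, and its gradient can be estimated from function values \cite{ns}. Farzin et al.\ \cite{source} built a zeroth-order (ZO) method for SFM on this fact, and later treated min-max problems \cite{minmax}. To reach accuracy $\epsilon$ they take $\mu\le\epsilon/(2L_0\sqrt n)$, where $L_0$ is the Lipschitz constant of $f^L$. The best estimate of the smoothing error in terms of $M$ that we know is $O(M\mu\sqrt{\log n})$, used by Chakrabarty et al.\ \cite{cgjs} for parallel SFM. It also forces $\mu=O(\epsilon)$. A small $\mu$ is costly, because the gradient estimator divides any mismatch between its two evaluations by $\mu$.

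These estimates compare $f^L_\mu$ with $f^L$, whereas the output of SFM is a set. We ask how good the threshold sets of a minimiser of $f^L_\mu$ are. Theorem~\ref{th:bias} shows that the worst-case error of the best one is within absolute constant factors of $M\cB_n(\mu)$, where
\begin{equation}\label{eq:B}
\cB_n(\mu)=
\begin{cases}
\dfrac1n\,\bar\Phi\Big(\dfrac{1}{\sqrt2\,(n-1)\mu}\Big), & \mu\le\frac1{n-1},\\[2mm]
\min\{1,\mu\sqrt{\log(en\mu)}\}, & \mu>\frac1{n-1},
\end{cases}
\end{equation}
and $\bar\Phi$ is the standard Gaussian tail. Below $\mu\approx1/n$, the error is thus exponentially small in $1/\mu^2$, uniformly over all submodular functions bounded by $M$.

The uniformly random threshold used in \cite{hk,source} can lose an amount linear in $\mu$ even for $n=2$. We replace it by a rule that costs $O(n\log n)$ operations and no function calls, and we leave the iterates of the ZO method unchanged. Offline, the method then tolerates nearly the largest $\mu$ allowed by \eqref{eq:B} (Theorem~\ref{th:off}). Online, it has $O(\sqrt{N\log N})$ regret for fixed $n$ even if the cost changes between evaluations (Theorem~\ref{th:on}). The same analysis improves the $O(1/\sqrt N)$ guarantee of the projected subgradient method \cite[Sec.~10.8]{bach} to $O(1/N)$ (Theorem~\ref{th:sub}). These three results concern the specific methods. They do not lower the oracle complexity of SFM achieved by other algorithms \cite{lsw,als}.

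The closest phenomenon that we know is the exponentially small error of entropic regularisation in linear programming \cite{csm,weed}, which was combined with rounding in \cite{lpj}. There the exponent depends on the gap between the best and second-best vertex values, while \eqref{eq:B} involves no such gap. The idea of cutting a sorted vector at a wide gap appears in the analysis of Wolfe's algorithm in \cite{cjk}. Our rounding rule is a proximal map of the pairwise-maximum penalty of \cite{oscar}, computed by isotonic regression as in \cite{slope}. Its analysis is related to regret bounds for gradient descent against gradient fields and proximal maps \cite{ahunbay,cai}.

\emph{Outline:} Section~\ref{sec:prem} collects the background. Section~\ref{sec:main} determines the bias after rounding and then treats the offline and online problems. Section~\ref{sec:exm} gives explicit examples, and Section~\ref{sec:conc} concludes.

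\emph{Notation:} Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$ and $\cK=[0,1]^n$. The Euclidean norm is $\|\cdot\|$, and $\Proj$ clips each coordinate to $[0,1]$. The characteristic vector of $S$ is $\chi_S$. For $x\in\R^n$ we write $x(S)=\sum_{i\in S}x(i)$ and $\{x>\tau\}=\{i:x(i)>\tau\}$. The \emph{threshold sets} of $x\in\cK$ are the sets $\{x>\tau\}$ with $\tau\in[0,1)$. An ordering of $[n]$ \emph{sorts} $x$ if it lists the coordinates in non-increasing order. A \emph{prefix} of an ordering is the set of its first $j$ elements, $0\le j\le n$. Finally, $t_+=\max\{t,0\}$ and logarithms are natural.

\section{Preliminaries}\label{sec:prem}

\subsection{Submodular Functions and the Lov\'asz Extension}

A function $f:2^{[n]}\to\R$ is submodular if $f(S)+f(T)\ge f(S\cap T)+f(S\cup T)$ for all $S,T$. All set functions below vanish on $\emptyset$.

\begin{definition}[Greedy Vectors and Lov\'asz Extension]
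The greedy vector of an ordering $\pi$ has entries $s^\pi(i)=f(A\cup\{i\})-f(A)$, where $A$ is the set of elements preceding $i$. The Lov\'asz extension at $x\in\R^n$ is $f^L(x)=\langle s^\pi,x\rangle$, for any $\pi$ that sorts $x$.
\end{definition}

\begin{lemma}[\cite{edmonds,lovasz,bach}]\label{lm:basic}
A set function is submodular if and only if its Lov\'asz extension is convex. For submodular $f$, (i) $s^\pi(S)\le f(S)$, with equality if $S$ is a prefix of $\pi$, (ii) $f^L(x)=\max_\pi\langle s^\pi,x\rangle$ on $\R^n$, and (iii) $f^L(x)=\int_0^1f(\{x>\tau\})\,\mathrm d\tau$ on $\cK$.
\end{lemma}

Suppose that $|f|\le M$. Applying (i) to the positive support of $s^\pi$, and to $S$ and its complement, gives
\begin{equation}\label{eq:l1}
\|s^\pi\|_1\le3M,\qquad 0\le f(S)-s^\pi(S)\le3M.
\end{equation}
In particular, $f^L$ is $3M$-Lipschitz for $\|\cdot\|_\infty$.

\subsection{Gaussian Smoothing}

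Let $\mu>0$ and $u\sim\mathcal N(0,I)$, and let $\pi$ be the almost surely unique ordering that sorts $x+\mu u$. The function $f^L_\mu$ is convex and differentiable, and
\begin{equation}\label{eq:grad}
\nabla f^L_\mu(x)=E[s^\pi]=\tfrac1\mu E[f^L(x+\mu u)u].
\end{equation}
The first identity is differentiation under the expectation, and the second is from \cite{ns}. We define the \emph{slack} of a set $S$ at $x$ by
\[
d_x(S)=f(S)-\langle\nabla f^L_\mu(x),\chi_S\rangle=E[f(S)-s^\pi(S)]\ge0.
\]
If $x(i)-x(j)=t$, then $j$ precedes $i$ in $\pi$ with probability
\[
p(t)=\bar\Phi\big(t/(\sqrt2\mu)\big).
\]
The function $p$ is decreasing and log-concave. Shifting the Gaussian density gives
\begin{equation}\label{eq:tail}
p(t'+t)\le p(t')\,e^{-t^2/(4\mu^2)},\qquad t,t'\ge0.
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{The Bias After Rounding}

\begin{definition}[Rounded Bias]
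The rounded bias $\cE_n(\mu)$ is the supremum of
\[
\min_{\tau\in[0,1)}f(\{x>\tau\})-f^\ast
\]
over all submodular $f:2^{[n]}\to[-1,1]$ and all minimisers $x$ of $f^L_\mu$ on $\cK$.
\end{definition}

We will bound the error of a threshold set by its slack. Slack arises only when the perturbation swaps elements across the threshold. To obtain the exact order, we must also show that different thresholds share a total budget of order $M$. For $A\subseteq B$, let
\[
D(A,B)=\tfrac12\max_{\pi,\pi'}\sum_{i\in B\setminus A}|s^\pi(i)-s^{\pi'}(i)|,
\]
where both orderings have $A$ and $B$ as prefixes. By \eqref{eq:l1}, $D(\emptyset,[n])\le3M$.

\begin{lemma}\label{lm:local}
Let $f$ be submodular and $A\subseteq S\subseteq B$.
(i) We have $D(A,S)+D(S,B)\le D(A,B)$.
(ii) If an ordering $\pi$ places $A$ before $[n]\setminus S$ and places $S$ before $[n]\setminus B$, then $f(S)-s^\pi(S)\le D(A,B)$.
\end{lemma}

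\begin{proof}
Consider orderings with prefixes $A$, $S$ and $B$. The greedy entries on $S\setminus A$ depend only on the order inside $S\setminus A$, and likewise for $B\setminus S$. The two maxima can thus be attained together, which proves (i). As $D\ge0$, it follows that $D(A',B')\le D(A,B)$ whenever $A\subseteq A'\subseteq B'\subseteq B$.

For (ii), let $A'$ be the longest prefix of $\pi$ contained in $S$, and let $B'$ be the shortest prefix containing $S$. The hypothesis gives $A\subseteq A'$ and $B'\subseteq B$. Take an ordering $\pi'$ with prefixes $A'$, $S$ and $B'$, and put $v=s^{\pi'}-s^\pi$. Then $v(A')=v(B')=0$, so
\[
f(S)-s^\pi(S)=v(S\setminus A')\le\tfrac12\sum_{i\in B'\setminus A'}|v(i)|.
\]
The right-hand side is at most $D(A',B')\le D(A,B)$.
\end{proof}

\begin{lemma}\label{lm:budget}
Let $f$ be submodular with $|f|\le M$, and let $x\in\R^n$. Partition $[n]$ into possibly empty groups $G_0,\dots,G_m$, and put $T_j=G_0\cup\dots\cup G_{j-1}$. For $a<b$, let $q_{ab}$ be the probability that some element of $G_b$ precedes some element of $G_a$ in the ordering that sorts $x+\mu u$. Then there are $w_1,\dots,w_m\ge0$ with $\sum_jw_j\le10M$ and
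\begin{equation}\label{eq:budget}
d_x(T_j)\le w_j\sum_{a<j\le b}(b-a)^3q_{ab},\qquad j\in[m].
\end{equation}
\end{lemma}

\begin{proof}
Set $T_j=\emptyset$ for $j\le0$ and $T_j=[n]$ for $j>m$, and define
\[
w_j=\sum_{k\ge1}k^{-3}D(T_{j-k},T_{j+k}).
\]
Fix $k$. By Lemma~\ref{lm:local}(i), the sum of $D(T_{j-k},T_{j+k})$ over one residue class of $j$ modulo $2k$ is at most $3M$. Hence $\sum_jw_j\le6M\sum_kk^{-2}\le10M$.

Now fix $j$, and let $\pi$ sort $x+\mu u$. Call a pair $(a,b)$ with $a<j\le b$ inverted if the event defining $q_{ab}$ occurs. If no pair is inverted, then $T_j$ is a prefix of $\pi$ and $f(T_j)=s^\pi(T_j)$. Otherwise, let $k$ be the largest value of $b-a$ over inverted pairs. Then $\pi$ places $T_{j-k}$ before $[n]\setminus T_j$, and $T_j$ before $[n]\setminus T_{j+k}$. Lemma~\ref{lm:local}(ii) gives
\[
f(T_j)-s^\pi(T_j)\le k^3w_j\le w_j\sum_{(a,b)\text{ inverted}}(b-a)^3 .
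\]
Taking expectations proves \eqref{eq:budget}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:bias}
There are absolute constants $0<c\le C$ such that, for all $n\ge2$ and $\mu>0$,
\[
c\,\cB_n(\mu)\le\cE_n(\mu)\le C\,\cB_n(\mu),
\]
where $\cB_n$ is defined in \eqref{eq:B}.
\end{theorem}

\begin{proof}
Write $\Delta=1/(n-1)$. For $\mu>\Delta$, write also $\omega=\mu\sqrt{\log(en\mu)}$.

\emph{Step 1: reduction to the slack.} Let $|f|\le1$, let $x$ minimise $f^L_\mu$ on $\cK$, and put $g=\nabla f^L_\mu(x)$. Optimality gives $g(i)\le0$ if $x(i)>0$, and $g(i)\ge0$ if $x(i)<1$. Every threshold set $T$ of $x$ therefore minimises $S\mapsto g(S)$. If $S^\ast$ minimises $f$, then $g(T)\le g(S^\ast)\le f^\ast$, and so
\begin{equation}\label{eq:kkt}
f(T)-f^\ast\le d_x(T).
\end{equation}

We will choose thresholds $\tau_1>\dots>\tau_m$ in $[0,1)$ and apply Lemma~\ref{lm:budget} with $T_j=\{x>\tau_j\}$. Let $n_a=|G_a|$ and $\beta=e^{-1/16}$, and set
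\begin{align*}
L_j&=\sum_{a<j}(j-a)^3\beta^{j-a-1}n_a,\\
R_j&=\sum_{b\ge j}(b-j+1)^3\beta^{b-j}n_b .
\end{align*}
With the absolute constant $K=\sum_{k\ge1}k^3\beta^{k-1}$, both $\sum_jL_j$ and $\sum_jR_j$ are at most $Kn$. Since $b-a\le(j-a)(b-j+1)$ for $a<j\le b$,
\begin{equation}\label{eq:LR}
\sum_{a<j\le b}(b-a)^3\beta^{b-a-1}n_an_b\le L_jR_j .
\end{equation}

\emph{Step 2: upper bound for $\mu\le\Delta$.} If $\max_ix(i)<1$ or $\min_ix(i)>0$, then $\emptyset$ or $[n]$ is a threshold set. Its slack is zero, and we are done. Otherwise, the $n-1$ gaps between consecutive sorted coordinates sum to one. Let $\gamma_1,\dots,\gamma_m$ be the lengths of those gaps that are at least $\Delta/2$, listed from the top, and let $\tau_j$ be the lower end of the $j$th one. Then $m\ge1$. With $\lambda=(n-1)/m\ge1$, their mean satisfies
\[
\bar\gamma\ge\frac{1-(n-1-m)\Delta/2}{m}=\Delta+(\lambda-1)\frac\Delta2 .
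\]
For $a<j\le b$, coordinates in $G_a$ and $G_b$ differ by at least $\gamma_j+(b-a-1)\Delta/2$. A union bound, \eqref{eq:tail} and $\mu\le\Delta$ give
\[
q_{ab}\le n_an_b\,p(\gamma_j)\beta^{b-a-1}.
\]
By \eqref{eq:budget} and \eqref{eq:LR}, $d_x(T_j)\le w_jL_jR_j\,p(\gamma_j)$.

The minimum over $j$ is at most the geometric mean. We bound the geometric means of $w_j$, $L_j$ and $R_j$ by their arithmetic means, and that of $p(\gamma_j)$ by $p(\bar\gamma)$ using log-concavity. With $n/m\le2\lambda$ and \eqref{eq:tail}, this yields
\begin{align*}
\min_jd_x(T_j)&\le\frac{10}m\Big(\frac{Kn}m\Big)^2p(\bar\gamma)\\
&\le80K^2\lambda^3e^{-(\lambda-1)^2/16}\,\frac{p(\Delta)}n .
\end{align*}
The factor $\lambda^3e^{-(\lambda-1)^2/16}$ is bounded, and $p(\Delta)/n=\cB_n(\mu)$. The claim follows from \eqref{eq:kkt}.

\emph{Step 3: upper bound for $\mu>\Delta$.} Put $z=n\mu>1$ and $r=4\omega$. If $r>1$, then $\cB_n(\mu)\ge1/4$ and the trivial bound $\cE_n(\mu)\le2$ suffices. Otherwise take $m=\lfloor1/r\rfloor\ge1/(2r)$ and $\tau_j=1-jr$. If $k=b-a-1\ge1$, coordinates in $G_a$ and $G_b$ differ by at least $kr$. By \eqref{eq:tail},
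\[
q_{ab}\le n_an_b(ez)^{-4k^2}\le n_an_b\,z^{-4}\beta^{k}.
\]
For the remaining pair we use $q_{j-1,j}\le1$. Hence
\begin{align*}
d_x(T_j)&\le w_j(1+z^{-4}L_jR_j)\\
&\le w_j(1+L_j/z^2)(1+R_j/z^2).
\end{align*}
Moreover, $n/m\le2nr=8z\sqrt{\log(ez)}\le8z^2$. Taking means as in Step 2 gives
\[
\min_jd_x(T_j)\le\frac{10}{m}(1+8K)^2\le80(1+8K)^2\omega .
\]

\emph{Step 4: lower bounds.} Take disjoint blocks $G_0,\dots,G_m\subseteq[n]$ of a common size $\nu$, with $m\ge1$. Let
\[
\kappa=\Pr\Big[\max_{i\in G_1}u(i)-\min_{i\in G_0}u(i)>\frac1{m\mu}\Big],
\]
and define
\begin{align}\label{eq:hard}
F(S)={}&\sum_{l=1}^m\mathbf 1[S\cap G_l\ne\emptyset,\ G_{l-1}\not\subseteq S]\notag\\
&+\frac\kappa\nu\big(|S\cap G_0|-|S\cap G_m|\big).
\end{align}
The $l$th indicator has the convex Lov\'asz extension
\[
\phi_l(x)=\Big(\max_{i\in G_l}x(i)-\min_{i\in G_{l-1}}x(i)\Big)_+ .
\]
Thus $F$ is submodular, and $|F|\le m+1$.

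Let $x^\circ$ equal $1-l/m$ on $G_l$ and $0$ outside the blocks. Then $\phi_l(x^\circ+\mu u)>0$ with probability $\kappa$. By symmetry within the blocks,
\[
E[\nabla\phi_l(x^\circ+\mu u)]=\frac\kappa\nu(\chi_{G_l}-\chi_{G_{l-1}}).
\]
These vectors telescope and cancel the gradient of the last term of \eqref{eq:hard}. Hence $\nabla F^L_\mu(x^\circ)=0$, and $x^\circ$ is a minimiser. Each of its threshold sets contains $G_0$ and misses $G_m$, so it has value at least $\kappa$. Since $F(\emptyset)=0$,
\begin{equation}\label{eq:lower}
\cE_n(\mu)\ge\kappa/(m+1).
\end{equation}

For $\mu\le\Delta$, take $\nu=1$ and $m=n-1$. Then $\kappa=p(\Delta)$, and \eqref{eq:lower} reads $\cE_n(\mu)\ge\cB_n(\mu)$.

For $\mu>\Delta$, take $m=\lceil1/\omega\rceil\le n-1$ and $\nu=\lfloor n/(m+1)\rfloor\ge n/(4m)$. Then $1/(m+1)\ge\cB_n(\mu)/3$, and it remains to bound $\kappa$ from below. We claim that $1/(m\mu)\le t$ for $t=\sqrt{\log(8e\nu)}$. This is clear if $\mu\ge1$. If $\mu<1$, then $m\le2/\mu$, so $\nu\ge n\mu/8$ and $1/(m\mu)\le\omega/\mu\le t$. There is an absolute $c_0>0$ with $\bar\Phi(t)\ge c_0e^{-t^2}$ for all $t\ge0$. Also $\min_{i\in G_0}u(i)\le0$ with probability at least $1/2$. By independence,
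\[
\kappa\ge\tfrac12\big(1-(1-\bar\Phi(t))^\nu\big)\ge\tfrac12\big(1-e^{-c_0/(8e)}\big),
\]
which completes the proof.
\end{proof}

We have not optimised $c$ and $C$. They do not affect the leading term of the largest $\mu$ for which $M\cE_n(\mu)\le\epsilon$. As $n\epsilon/M\to0$, Theorem~\ref{th:bias} shows that this value is
\begin{equation}\label{eq:mustar}
\frac{1+o(1)}{2(n-1)\sqrt{\log(M/(n\epsilon))}} .
\end{equation}

\begin{remark}\label{rem:unique}
The lower bound holds for every minimiser of $F^L_\mu$ on $\cK$. If $x^\circ+v$ is another one, then $F^L_\mu$ is affine between the two points. The Gaussian has full support, so each $\phi_l$ is affine on every translate of this segment. Thus $\phi_l(v)+\phi_l(-v)=0$, which makes $v$ constant on $G_{l-1}\cup G_l$. Since $x^\circ$ equals $1$ on $G_0$ and $0$ on $G_m$, the vector $v$ vanishes on all blocks.
\end{remark}

\subsection{Offline Problem}

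Theorem~\ref{th:bias} concerns exact minimisers, and finding the best threshold takes function calls. We now give a rounding rule that applies to all iterates and does not depend on $f$. Fix $\alpha\in(0,1)$ and put
\begin{equation}\label{eq:rho}
\rho=\frac{1-\alpha}{n-1},\qquad \eta=n^2e^{-\rho^2/(4\mu^2)} .
\end{equation}

\begin{definition}[Margin Rounding]
For $x\in\R^n$, let $Y(x)$ be the unique maximiser over $y\in\cK$ of
\begin{equation}\label{eq:Y}
\langle x,y\rangle-\frac\alpha2\|y\|^2-\rho\sum_{i<j}\max\{y(i),y(j)\},
\end{equation}
and let $\Psi(x)$ be the maximum value. Margin rounding returns $\{Y(x)>\tau\}$, with $\tau$ uniform on $[0,1)$.
\end{definition}

The function $\Psi$ is the conjugate of an $\alpha$-strongly convex function. Hence it is convex, $\nabla\Psi=Y$, and $Y$ is $(1/\alpha)$-Lipschitz.

\begin{lemma}\label{lm:Y}
Let $x\in\cK$ and $y=Y(x)$.
(i) If $y(i)>y(j)$, then $x(i)-x(j)>\rho$.
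(ii) If $x(i)\in\{0,1\}$, then $y(i)=x(i)$.
(iii) For submodular $f$ with $|f|\le M$ and every $A\subseteq[n]$,
\begin{equation}\label{eq:key}
f^L(y)-f(A)\le\langle\nabla f^L_\mu(x),y-\chi_A\rangle+M\eta .
\end{equation}
\end{lemma}

\begin{proof}
(i) Move a small amount $t>0$ from $y(i)$ to $y(j)$, which keeps $y$ in $\cK$. The maximum for the pair $\{i,j\}$ falls by $t$. For a third element $l$, the maximum for $\{j,l\}$ rises only if $y(l)\le y(j)$, and then the maximum for $\{i,l\}$ falls by the same amount. So \eqref{eq:Y} changes by at least
\[
t\big(x(j)-x(i)+\alpha(y(i)-y(j))+\rho\big)-\alpha t^2 .
\]
Optimality of $y$ gives $x(i)-x(j)\ge\rho+\alpha(y(i)-y(j))>\rho$.

(ii) Suppose that $x(i)=1$ and $y(i)<1$. As $\rho(n-1)=1-\alpha$, raising $y(i)$ by a small $t$ gains at least $\alpha t(1-y(i)-t/2)>0$, a contradiction. If $x(i)=0$ and $y(i)>0$, lowering $y(i)$ strictly increases \eqref{eq:Y}.

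(iii) Let $S$ be a threshold set of $y$. By (i) and a union bound, $S$ fails to be a prefix of the ordering that sorts $x+\mu u$ with probability at most $n^2p(\rho)/4$. By \eqref{eq:l1} and \eqref{eq:tail}, $d_x(S)\le M\eta$. Integrating over the threshold gives $f^L(y)\le\langle\nabla f^L_\mu(x),y\rangle+M\eta$. Together with $d_x(A)\ge0$, this proves \eqref{eq:key}.
\end{proof}

By (i) and (ii), every threshold set of $Y(x)$ is a threshold set of $x$. By (i), an ordering that sorts $x$ also sorts $Y(x)$, and the last term of \eqref{eq:Y} is linear on vectors sorted in this way. To compute $Y(x)$, one therefore sorts $x$, subtracts $\rho(n-j)$ from the $j$th largest entry, and divides by $\alpha$. One then applies non-increasing isotonic regression and clips to $[0,1]$. The cost is $O(n\log n)$.

Algorithm~\ref{alg} combines this rule with the iteration of \cite{ns,source}, whose random oracle is
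\begin{equation}\label{eq:oracle}
g_k=\tfrac1\mu\big(f^L(x_k+\mu u_k)-f^L(x_k)\big)u_k .
\end{equation}

\begin{algorithm}[htb]
\caption{ZO descent with margin rounding}\label{alg}
\begin{algorithmic}[1]
\State Input: $x_0\in\cK$, $h,\mu>0$, $\alpha\in(0,1)$, $N\in\mathbb N$
\For{$k=0,\dots,N$}
\State $y_k=Y(x_k)$
\State Draw $\tau_k$ uniformly from $[0,1)$
\State Select $S_k=\{y_k>\tau_k\}$
\State Draw $u_k\sim\mathcal N(0,I)$ and form $g_k$ by \eqref{eq:oracle}
\State $x_{k+1}=\Proj(x_k-hg_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Although the iteration never uses the points $y_k$, they satisfy a regret bound of their own.

\begin{lemma}\label{lm:regret}
Let $x_0,v_0,\dots,v_N\in\cK$ and $g_0,\dots,g_N\in\R^n$ be arbitrary. Put $x_{k+1}=\Proj(x_k-hg_k)$, $y_k=Y(x_k)$ and $H=\sum_{k=1}^N\|v_k-v_{k-1}\|_1$. Then
\begin{align}
\sum_{k=0}^N\langle g_k,y_{k+1}-v_k\rangle&\le\frac{n+H}h,\label{eq:ahead}\\
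\sum_{k=0}^N\langle g_k,y_k-v_k\rangle&\le\frac{n+H}h+\frac h\alpha\sum_{k=0}^N\|g_k\|^2.\label{eq:regret}
\end{align}
\end{lemma}

\begin{proof}
If the projection lowers coordinate $i$, then $x_{k+1}(i)=1$, and Lemma~\ref{lm:Y}(ii) gives $y_{k+1}(i)=1\ge v_k(i)$. If it raises coordinate $i$, then $y_{k+1}(i)=0\le v_k(i)$. This gives the first inequality below, and convexity of $\Psi$ gives the second:
\begin{align*}
&h\langle g_k,y_{k+1}-v_k\rangle\le\langle x_k-x_{k+1},y_{k+1}-v_k\rangle\\
&\qquad\le\Psi(x_k)-\Psi(x_{k+1})+\langle v_k,x_{k+1}-x_k\rangle .
\end{align*}
Summed over $k$, the last expression equals
\begin{align*}
&\Psi(x_0)-\Psi(x_{N+1})+\langle v_0,x_{N+1}-x_0\rangle\\
&\qquad+\sum_{k=1}^N\langle v_k-v_{k-1},x_{N+1}-x_k\rangle .
\end{align*}
By convexity, the first line is at most $\langle y_0-v_0,x_0-x_{N+1}\rangle\le n$. The second line is at most $H$. This proves \eqref{eq:ahead}. Inequality \eqref{eq:regret} follows because $\|y_{k+1}-y_k\|\le h\|g_k\|/\alpha$.
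\end{proof}

Let $\sigma^2=9E[\|u\|_\infty^2\|u\|^2]$. The Cauchy--Schwarz inequality gives $\sigma^2=O(n\log n)$.

\begin{theorem}\label{th:off}
Let $f$ be submodular with $|f|\le M$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:off}
\begin{split}
\frac1{N+1}\sum_{k=0}^N&E[f(S_k)]-f^\ast\\
&\le\frac n{h(N+1)}+\frac{hM^2\sigma^2}\alpha+M\eta .
\end{split}
\end{equation}
For $0<\epsilon\le M$, the right-hand side is at most $\epsilon$ if
\begin{gather*}
h=\frac1{M\sigma}\sqrt{\frac{\alpha n}{N+1}},\qquad N+1\ge\frac{16nM^2\sigma^2}{\alpha\epsilon^2},\\
\mu\le\frac{1-\alpha}{2(n-1)\sqrt{\log(2n^2M/\epsilon)}} .
\end{gather*}
\end{theorem}

\begin{proof}
Condition on $x_k$. By Lemma~\ref{lm:basic}(iii), the mean of $f(S_k)$ is $f^L(y_k)$. By \eqref{eq:grad}, the mean of $g_k$ is $\nabla f^L_\mu(x_k)$. So \eqref{eq:key}, applied to a minimiser $S^\ast$ of $f$, gives
\[
E[f(S_k)]-f^\ast\le E\langle g_k,y_k-\chi_{S^\ast}\rangle+M\eta .
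\]
The Lipschitz bound gives $\|g_k\|\le3M\|u_k\|_\infty\|u_k\|$, and hence $E\|g_k\|^2\le M^2\sigma^2$. Summing and using \eqref{eq:regret} with $H=0$ proves \eqref{eq:off}. For the stated parameters, the first two terms add up to $2M\sigma\sqrt{n/(\alpha(N+1))}\le\epsilon/2$, and $M\eta\le\epsilon/2$.
\end{proof}

For fixed $n$ and $\epsilon\to0$, the smoothing parameter allowed by Theorem~\ref{th:off} is $1-\alpha-o(1)$ times the value \eqref{eq:mustar}.

The margin $\rho$ hides any small displacement of the point at which a greedy vector is computed. The next theorem applies this to the displacement made by one step of the subgradient method.

\begin{theorem}\label{th:sub}
Let $f$ be submodular with $|f(S\cup\{i\})-f(S)|\le\Lambda$ for all $S$ and $i$, and let $0<h<1/(2(n-1)\Lambda)$. Let $x_0\in\cK$ and $x_{k+1}=\Proj(x_k-hs^{\pi_k})$, where $\pi_k$ sorts $x_k$. Then
\begin{equation}\label{eq:sub}
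\sum_{k=1}^\infty\Big(\min_{\tau\in[0,1)}f(\{x_k>\tau\})-f^\ast\Big)\le\frac nh .
\end{equation}
\end{theorem}

\begin{proof}
Choose $\alpha=1-2(n-1)h\Lambda$, so that $\rho=2h\Lambda$, and put $y_k=Y(x_k)$. Each step moves each coordinate by at most $\rho/2$. By Lemma~\ref{lm:Y}(i), $y_{k+1}(i)>y_{k+1}(j)$ therefore implies $x_k(i)>x_k(j)$. Thus $\pi_k$ also sorts $y_{k+1}$. For a minimiser $S^\ast$ of $f$, Lemma~\ref{lm:basic}(i) gives
\[
f^L(y_{k+1})-f^\ast\le\langle s^{\pi_k},y_{k+1}-\chi_{S^\ast}\rangle .
\]
By \eqref{eq:ahead}, every partial sum of the left-hand sides is at most $n/h$. Finally, $f^L(y_k)$ is an average of values of $f$ on threshold sets of $x_k$.
\end{proof}

With $h=1/(2n\Lambda)$, the best threshold set among the first $N$ iterates has error at most $2n^2\Lambda/N$. The standard guarantee is $O(n\Lambda/\sqrt N)$ \cite[Sec.~10.8]{bach}, so \eqref{eq:sub} improves on it once $N$ exceeds a constant multiple of $n^2$. Since $f$ takes finitely many values, \eqref{eq:sub} also shows that all but finitely many iterates have an exact minimiser among their threshold sets. The step size is never reduced.

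\subsection{Online Problem}

We use the online model of \cite{source}. At iteration $k$, the decision maker selects $S_k$ and pays $f_k(S_k)$. The cost function may change from $f_k$ to $f_{k^+}$ between the two evaluations, so \eqref{eq:oracle} becomes
\begin{equation}\label{eq:gon}
g_k=\tfrac1\mu\big(f_k^L(x_k+\mu u_k)-f_{k^+}^L(x_k)\big)u_k .
\end{equation}
All these functions are submodular and fixed in advance.

\begin{theorem}\label{th:on}
Suppose that $|f_k|\le M$ and $|f_k-f_{k^+}|\le V$ for all $k$, and let $P\ge0$. Run Algorithm~\ref{alg} with the oracle \eqref{eq:gon}, $\alpha=1/2$ and
\begin{gather*}
\mu=\frac1{4(n-1)\sqrt{\log(n^2(N+1))}},\\
h=\frac1\Gamma\sqrt{\frac{n+\sqrt nP}{2(N+1)}},\qquad\Gamma=M\sigma+\frac{V\sqrt n}\mu .
\end{gather*}
Then, for all sets $A_0,\dots,A_N$ with $\sum_{k=1}^N\|\chi_{A_k}-\chi_{A_{k-1}}\|\le P$,
\begin{equation}\label{eq:on}
\begin{split}
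\sum_{k=0}^N\big(&E[f_k(S_k)]-f_k(A_k)\big)\\
&\le2\Gamma\sqrt{2(N+1)(n+\sqrt nP)}+M .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Since $u_k$ has mean zero, the conditional mean of $g_k$ is the gradient of the smoothing of $f_k^L$ at $x_k$. As in Theorem~\ref{th:off}, \eqref{eq:key} gives
\[
E[f_k(S_k)]-f_k(A_k)\le E\langle g_k,y_k-\chi_{A_k}\rangle+M\eta .
\]
By Lemma~\ref{lm:basic}(iii), $|f_k^L-f_{k^+}^L|\le V$ on $\cK$. Hence $\|g_k\|\le(3M\|u_k\|_\infty+V/\mu)\|u_k\|$, and Minkowski's inequality gives $E\|g_k\|^2\le\Gamma^2$. Apply \eqref{eq:regret} with $v_k=\chi_{A_k}$ and $H\le\sqrt nP$. The left-hand side of \eqref{eq:on} is then at most
\[
\frac{n+\sqrt nP}h+2h(N+1)\Gamma^2+(N+1)M\eta .
\]
The choice of $\mu$ makes $(N+1)\eta=1$, and substituting $h$ gives \eqref{eq:on}.
\end{proof}

For fixed $n$, $M$ and $V$, the choice $P=0$ gives static regret $O(\sqrt{N\log N})$. If $P$ bounds the path length of the minimisers of the $f_k$, the dynamic regret is $O(\sqrt{N(1+P)\log N})$. The drift $V$ need not be small. In particular, $f_{k^+}=0$ gives the one-point Gaussian oracle.

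\begin{remark}
Square-root regret for the oracle \eqref{eq:gon} is stated in \cite[Thms.~2 and~3]{source} with $\mu=O(N^{-1/2})$. The proofs there use a bound on $E\|g_k\|^2$ that is independent of $\mu$. Such a bound holds when $f_k=f_{k^+}$, but not in general: for $f_k=0$, the conditional second moment is $nf^L_{k^+}(x_k)^2/\mu^2$. With this term included, that argument balances $N\mu$ against $V\sqrt N/\mu$ and gives the familiar rate $N^{3/4}$ of \cite{fkm}. Margin rounding removes the term $N\mu$.
\end{remark}

\begin{remark}
As in \cite{source}, the evaluations in \eqref{eq:gon} are not charged. Theorem~\ref{th:on} is therefore not comparable with the $N^{3/4}$ and $N^{2/3}$ bounds of \cite{bandit}, where every evaluation is a played set. Other algorithms are known to attain square-root rates for noisy SFM \cite{ito} and for static bandit regret \cite{fokkema}.
\end{remark}

\section{Illustrative Examples}\label{sec:exm}

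The numbers in this section come from closed-form expressions. No simulation is involved.

\subsection{Uniform Thresholds}

Let $q$ be the submodular function on $\{1,2\}$ with
\[
q^L(x)=(x(1)-x(2))_+-x(1)/4 .
\]
Its minimum is $q(\{1,2\})=-1/4$, and both sets without element $1$ have value $0$. The partial derivatives of $q^L_\mu$ are $p(x(2)-x(1))-1/4$ and $-p(x(2)-x(1))$. The smoothed minimiser is thus
\[
x=\big((1-\theta\mu)_+,\,1\big),\qquad\theta=\sqrt2\,\bar\Phi^{-1}(1/4)\approx0.954 .
\]
A uniform threshold has expected error $\min\{1,\theta\mu\}/4$. In contrast, Lemma~\ref{lm:Y} shows that $Y(x)=(1,1)$ whenever $\theta\mu\le\rho$, so margin rounding is then exact.

The clustering experiment of \cite{source} has $n=50$ and $\mu=10^{-5}$. At this $\mu$, a uniform threshold loses about $2.4\times10^{-6}$ on $q$. With $n=50$, $\alpha=1/2$ and the hundred times larger value $\mu=10^{-3}$, the bias term $M\eta$ in \eqref{eq:off} is below $1.3\times10^{-8}M$ for every submodular function.

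\subsection{Rounding to the Best Prefix}

Implementations often return the best prefix of an ordering that sorts $x$. This also tests $\emptyset$, $[n]$ and sets that split ties, but it does not avoid the lower bound of Theorem~\ref{th:bias}.

To see this, add to \eqref{eq:hard} a copy of $q$ and a copy of $S\mapsto q(\{1,2\}\setminus S)+1/4$, on four new elements. Let $i$ and $i'$ be the two copies of element $1$. The smoothed problem separates, so every minimiser has $x(i)<1$ and $x(i')>0$. By Remark~\ref{rem:unique}, it equals $x^\circ$ on the blocks. A prefix that omits $i$ or contains $i'$ has error at least $1/4$. Every other prefix contains $G_0$ and misses $G_m$, so it has error at least $\kappa$. The new function is bounded by $m+3$. Hence the worst-case error of the best prefix on $n+4$ elements is at least an absolute constant times $\cB_n(\mu)$.

\section{Conclusions and Future Work}\label{sec:conc}

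We determined, up to absolute constants, the error that Gaussian smoothing of the Lov\'asz extension leaves after rounding. The error changes from nearly linear in $\mu$ to exponentially small at $\mu\approx1/n$. Margin rounding makes the second regime available to the ZO method, offline and online, and it yields an $O(1/N)$ rate for the subgradient method with a constant step size. We do not know whether the factor $n^2$ in that rate is optimal. It is also open whether a covariance matrix adapted to $f$ can move the transition above $1/n$.

\end{document}
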